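# The number of components needed by a pullback-corrected scalar auxiliary variable optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

The pullback-corrected scalar auxiliary variable (PB–SAV) optimizer builds a curvature matrix from a splitting of the objective into positive components. Its rank gives no restriction once the components outnumber the dimension. We show that a much stronger restriction holds for convex components. For the cross-entropy loss with $d$ classes, the least number of convex components that reproduces the damped Newton increment to a small fixed accuracy is $e^{\Theta(d)}$. The lower bound covers every convex splitting and every shift. It holds for logits of size $O(\log d)$, also with a weight decay that makes the condition number $O(d^2\log d)$. With bounded shifts, exponentially many convex components are also needed to guarantee any fixed enlargement of the local stability interval. Without convexity, $d$ explicit components remove the step-size restriction for this loss. For an arbitrary objective, three components approximate the direct increment of any splitting, and two do not suffice. Exact recovery on a quadratic requires as many components as the Hessian has distinct eigenvalues.

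## 1. Introduction

An objective $F$ on $\mathbb R^d$ can be written in many ways as a shifted sum of positive components,

$$F(\theta)+C=\sum_{i=1}^m U_i(\theta),\qquad U_i>0. \tag{1}$$

Examples are the squared residuals of a regression, the losses of groups of samples, and a weight-decay term. For a linear model with a convex loss, all of these components are convex.

The scalar auxiliary variable (SAV) approach [3] discretizes a gradient flow so that a modified energy decreases. The PB–SAV method of Zhang and Shen [2] keeps this property while placing the matrix

$$B_m=\sum_{i=1}^m\frac{\nabla U_i\nabla U_i^{\mathsf T}}{2U_i} \tag{2}$$

in the implicit solve. Zhang, Zhang, and Lin [1] added momentum and an adaptive mobility, and proved that the correction can enlarge the local stability interval. In their tests, one component per residual reproduces the Gauss–Newton matrix. On a quadratic in dimension 100, two components reproduce the damped Newton increment. They leave open the choice of components for an objective that has no prescribed splitting.

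Related work studies particular curvature matrices. The one-component step is the nonnegative Gauss–Newton step of Orvieto and Xiao [4]. Kunstner, Balles, and Hennig [5] show that outer products of sample gradients can represent the Hessian poorly. Korbit and Zanon [6] analyze a one-class-versus-rest approximation of the softmax curvature, and Sagawa, Furihata, and Miyatake [7] supply SAV with a randomized low-rank Hessian. We study what the best possible splitting can do. To our knowledge, the only earlier restriction valid for all splittings comes from the rank of $B_m$ [1, 2], and it never requires more than $d+1$ components.

We obtain three groups of results.

- **Convex components.** For the $d$-class cross-entropy, reproducing damped Newton increments takes $e^{\Theta(d)}$ convex components (Theorem 3.3). Corollary 3.4 gives the corresponding limit on the stability interval.
- **Nonconvex components.** Proposition 4.1 splits the same loss into $d$ explicit components that remove its step-size restriction. Theorem 4.2 determines, for every objective, the closure of the set of direct increment fields. Three components reach all of it.
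- **Exact increments.** On a quadratic with $k$ distinct eigenvalues, exact recovery on an open set requires $k$ components (Theorem 4.3).

Section 2 fixes the notation. Sections 3 and 4 treat convex and nonconvex splittings, and Section 5 discusses the scope of the results. Appendix A contains the longer proofs.

## 2. Preliminaries

### 2.1. Splittings, increments, and stability

Let $F$ be $C^2$, with gradient $g$ and Hessian $H$. A *splitting* on $\Omega\subset\mathbb R^d$ is a family of $C^2$ functions satisfying (1) on $\Omega$. The individual shifts are absorbed into the $U_i$. The splitting is *convex* if $\Omega$ is convex and every $U_i$ is convex on $\Omega$. Nothing is assumed outside $\Omega$.

Following [1], set

$$B_1=\frac{gg^{\mathsf T}}{2(F+C)},\qquad S=B_m-B_1,\qquad B_\alpha=B_1+\alpha S,\qquad 0\le\alpha\le1.$$

The Cauchy–Schwarz inequality gives $S\succeq0$. With step size $\eta>0$, stored scalar $q$, and $Q=\sqrt{F+C}$, the direct PB–SAV increment is $(q/Q)v$. We compare it at $q=Q$ with the damped Newton increment $v_{\rm DN}$, where

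$$v=-(\eta^{-1}I+B_\alpha)^{-1}g,\qquad v_{\rm DN}=-(\eta^{-1}I+H)^{-1}g. \tag{3}$$

For the momentum update, take the identity mobility and a momentum parameter $\beta\in[0,1)$. Consider a stationary point with $H\succ0$ and $q=Q$. By [1, Theorem 3.9 and Corollary 3.10], the linearized parameter–momentum map is Schur stable exactly when

$$\eta L_{\rm eff}<2(1+\beta),\qquad L_{\rm eff}=\lambda_{\max}(H-2B_\alpha). \tag{4}$$

The choice $\alpha=0$ gives the heavy-ball value $L_{\rm eff}=\lambda_{\max}(H)$.

We write $\|x\|_A^2=x^{\mathsf T}Ax$ for $A\succeq0$. The letter $K$ and the symbol $O(\cdot)$ denote absolute constants, which may change between occurrences. Constants in $O_\eta(\cdot)$ depend only on $\eta$.

### 2.2. The cross-entropy objective

Section 3 concerns the loss of $d$ logits with label 1 and optional weight decay,

$$F(\theta)=\log\sum_{j=1}^d e^{\theta_j}-\theta_1+\frac\lambda2\|\theta\|^2,\qquad \Omega_T=[-2T,2T]^d. \tag{5}$$

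With a sufficiently large absolute constant $T_0$, we assume

$$d\ge4,\qquad T\ge\max\{T_0,\,4\log d\},\qquad 0\le\lambda\le\frac1{d^2T}. \tag{6}$$

Let $p_j=e^{\theta_j}/\sum_ke^{\theta_k}$, and let $e_j$ be the coordinate vectors. Then

$$g=p-e_1+\lambda\theta,\qquad H=H_0+\lambda I,\qquad H_0=\sum_jp_j(p-e_j)(p-e_j)^{\mathsf T}. \tag{7}$$

In particular, $\|g\|\le2$ and $\|v_{\rm DN}\|\le2\eta$ on $\Omega_T$.

## 3. Convex splittings of the cross-entropy

### 3.1. Curvature retained by convex components

The Hessian changes by an amount of order one across the layer where two leading logits are nearly equal. The first theorem finds one such layer in which the correction is close to a constant matrix, unless $m$ is exponentially large.

**Theorem 3.1.** *Assume (5) and (6), and take any convex splitting on $\Omega_T$ with $m$ components. There are distinct classes $j,k\ge3$ with the following property. Let $z=T(e_j+e_k)$ and $\mathcal B=\{\theta:\|\theta-z\|\le3\}$. On $\mathcal B$ we have $B_m=B^{\rm hi}+B^{\rm lo}$, where both terms are continuous and positive semidefinite, and:*

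*(i) For all $\theta\in\mathcal B$ and $x\in\mathbb R^d$,*

$$\bigl|\|x\|_{B^{\rm hi}(\theta)}-\|x\|_{B^{\rm hi}(z)}\bigr|\le\frac{K}{\sqrt T}\bigl(\|x\|_{B^{\rm hi}(z)}+\|x\|\bigr),\qquad \|B^{\rm hi}(\theta)\|\le K\frac{T+|C|}{T^2}.$$

*(ii) For every unit vector $x$ and every segment $\theta+[0,1]x\subset\mathcal B$,*

$$\int_0^1\|x\|_{B^{\rm lo}(\theta+sx)}\,ds\le K\sqrt{\frac{\log(1+m)}d}.$$

The proof is in Appendices A.1–A.3 and has three steps. Up to errors of total size $O(1/d)$, convexity forces each component to carry comparable curvature in all the layers. Positivity then allows a component to be near zero in only one of about $d/2$ layers with disjoint class pairs. In some layer, therefore, the components near zero carry only $O(1/d)$ of the curvature. Finally, the denominators in (2) amplify that share by at most a factor of order $\log(1+m)$.

The first step is a quantitative form of the triangle argument for Minkowski indecomposability of polytopes [8]. Indecomposable convex functions were studied by Johansen [9].

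### 3.2. A convex splitting that recovers the Hessian

The logarithmic amplification can be attained.

**Proposition 3.2.** *Assume (5) and (6), and let $0<\varepsilon\le1/10$. There is a smooth convex splitting on $\Omega_T$ with $C=T$ and $m\le e^{5d/\varepsilon}$ such that*

$$\sup_{\Omega_T}\|B_m-H\|\le K(\varepsilon+T^{-1}).$$

The construction, in Appendix A.4, cuts a part of each one-class-versus-rest loss into closely spaced smoothed hinges.

### 3.3. Damped Newton increments

A large matrix error need not cause a large increment error [1]. For the cross-entropy, however, the increment alone already requires exponentially many components.

Let $m_{\rm cvx}(\varepsilon)$ be the least number of components in a convex splitting on $\Omega_T$, with any shift and any $\alpha\in[0,1]$, for which

$$\sup_{\Omega_T}\|v-v_{\rm DN}\|\le\varepsilon. \tag{8}$$

**Theorem 3.3.** *For every $\eta>0$ there are $\varepsilon_\eta,c_\eta>0$ with the following property. For each $0<\varepsilon\le\varepsilon_\eta$ there is $T_1=T_1(\eta,\varepsilon)$ such that, under (5) and (6) with $T\ge T_1$,*

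$$c_\eta\,d\le\log\bigl(1+m_{\rm cvx}(\varepsilon)\bigr)\le K\Bigl(1+\frac{\eta^2}{\varepsilon}\Bigr)d.$$

*If convexity is not required, three smooth components achieve (8).*

*Proof.* For $\alpha=1$, subtracting the two systems in (3) gives

$$\|v-v_{\rm DN}\|\le\eta\|B_m-H\|\,\|v_{\rm DN}\|\le2\eta^2\|B_m-H\|.$$

Proposition 3.2 therefore gives accuracy $\varepsilon/2$ with the stated number of components. Theorem 4.2, applied to the increment field of this splitting, gives the last assertion.

For the lower bound, take any convex splitting and apply Theorem 3.1. Put

$$\omega=T^{-1/2}+\sqrt{\log(1+m)/d},$$

and suppose that $\omega$ is small in terms of $\eta$. On $\mathcal B$ define

$$a=e_j-e_k,\qquad g_0=\tfrac12(e_j+e_k)-e_1,\qquad t=\tanh\tfrac12(\theta_j-\theta_k).$$

The classes other than $j,k$ have total probability at most $e^6de^{-T}=O(\omega)$. Also $\lambda+\lambda\|\theta\|=O(d^{-2})=O(\omega)$. Hence (7) gives

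$$g=g_0+\tfrac t2a+O(\omega),\qquad H=\tfrac14(1-t^2)aa^{\mathsf T}+O(\omega).$$

Since $a^{\mathsf T}g_0=0$,

$$a^{\mathsf T}v_{\rm DN}=-f_\eta(t)+O_\eta(\omega),\qquad f_\eta(t)=\frac{t}{\eta^{-1}+(1-t^2)/2}. \tag{9}$$

We show that $v$ is close on average to an affine function of $t$. Set

$$A=\eta^{-1}I+(1-\alpha)B_1+\alpha B^{\rm hi},\qquad A_0=\eta^{-1}I+\alpha B^{\rm hi}(z).$$

Positivity at the origin gives $C>-\log d$. Thus $F+C\ge T/2$ and $\|B_1\|=O(1/T)$ on $\mathcal B$. Together with Theorem 3.1(i), this yields

$$-O_\eta(\omega)A_0\preceq A-A_0\preceq O_\eta(\omega)A_0. \tag{10}$$

In particular, $A\succeq A_0/2$. Let $\bar v=-A_0^{-1}(g_0+\tfrac t2a)$, so that $\|\bar v\|_{A_0}\le2\sqrt\eta$ and $\|\bar v\|\le2\eta$. With $M=A+\alpha B^{\rm lo}$ we have $Mv=-g$, and hence

$$M(v-\bar v)=-(g+A_0\bar v)-(A-A_0)\bar v-\alpha B^{\rm lo}\bar v.$$

Pair this identity with $v-\bar v$. The first term on the right is $O(\omega)$, the second is controlled by (10), and the third by the Cauchy–Schwarz inequality for $B^{\rm lo}$. We obtain

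$$\eta^{-1/2}\|v-\bar v\|\le\|v-\bar v\|_M\le O_\eta(\omega)+\|\bar v\|_{B^{\rm lo}}. \tag{11}$$

Choose orthonormal vectors $x_1=a/\sqrt2,\ x_2,\ x_3$ whose span contains $A_0^{-1}g_0$ and $A_0^{-1}a$. Then $\|\bar v\|_{B^{\rm lo}}\le2\eta\sum_l\|x_l\|_{B^{\rm lo}}$. Consider the cube

$$\{z+s_1x_1+s_2x_2+s_3x_3:\ s\in[0,1]^3\}\subset\mathcal B.$$

By Theorem 3.1(ii) and Fubini's theorem, each $\|x_l\|_{B^{\rm lo}}$ has mean $O(\omega)$ on this cube. By (11), the mean of $\|v-\bar v\|$ is $O_\eta(\omega)$.

On the cube, $t=\tanh(s_1/\sqrt2)$. The function $f_\eta$ is not affine on any interval, so

$$\gamma_\eta=\min_{c_0,c_1\in\mathbb R}\int_0^1|f_\eta(t)-c_0-c_1t|\,ds_1>0.$$

Since $a^{\mathsf T}\bar v$ is affine in $t$, (9) gives

$$\sqrt2\,\sup_{\mathcal B}\|v-v_{\rm DN}\|\ge\gamma_\eta-O_\eta(\omega).$$

Take $\varepsilon_\eta=\gamma_\eta/2$. Then (8) forces $\omega\ge\omega_\eta$ for some $\omega_\eta>0$. If $T\ge4/\omega_\eta^2$, it follows that $\log(1+m)\ge\omega_\eta^2d/4$. ∎

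**Remark 3.1.** Because $\|v_{\rm DN}\|\le2\eta$, the lower bound also applies to the relative step error used in [1]. For fixed $\eta$ and $\varepsilon$, one may take $T=O(\log d)$ and $\lambda=1/(d^2T)$. The objective is then strongly convex with condition number $O(d^2\log d)$. The required number of convex components is therefore not bounded by any polynomial in the dimension and the condition number.

### 3.4. The local stability interval

A splitting of the loss induces a splitting for every model that produces the logits. The next result bounds the gain in (4) that it can guarantee across models.

**Corollary 3.4.** *Under the assumptions of Theorem 3.1, let*

$$\varrho=K\Bigl(\frac{\log(1+m)}d+\frac{T+|C|}{T^2}\Bigr).$$

*There are an interior point $\theta_0\in\Omega_T$ and a direction $a=e_j-e_k$ such that*

$$a^{\mathsf T}H(\theta_0)a\ge\tfrac12,\qquad a^{\mathsf T}B_m(\theta_0)a\le\varrho. \tag{12}$$

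*Put $x_*=-a^{\mathsf T}g(\theta_0)/\varrho$ and*

$$G(x)=F\bigl(\theta_0+(x-x_*)a\bigr)+\tfrac\varrho2x^2.$$

*Near $x_*$, split $G$ into the $m$ induced components and its weight-decay term, the latter with any positive shift. Then $x_*$ is a nondegenerate minimizer, and $L_{\rm eff}\ge(1-8\varrho)G''(x_*)$ for every $\alpha\in[0,1]$.*

*Proof.* Apply Theorem 3.1 on the unit segment from $z$ in the direction $a/\sqrt2$. This gives $\theta_0=z+sa$, with $0\le s\le1/\sqrt2$, satisfying the second inequality in (12). At this point,

$$a^{\mathsf T}Ha\ge p_j+p_k-(p_j-p_k)^2\ge(p_j+p_k)\operatorname{sech}^2s\ge\tfrac12.$$

The definition of $x_*$ gives $G'(x_*)=0$. The weight-decay component adds at most $\varrho$ to the correction. Hence $L_{\rm eff}\ge G''(x_*)-4\varrho$, and $G''(x_*)\ge1/2$. ∎

**Remark 3.2.** For $|C|\le T$ and $m=e^{o(d)}$, the stability interval of this model is at most $1+o(1)$ times the heavy-ball interval. Merging components can only decrease the correction [2, Proposition 3.3]. The conclusion therefore also covers any adaptive regrouping of $m$ convex base components.

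## 4. Nonconvex splittings

### 4.1. An explicit splitting with no step-size restriction

The Fisher information is a multiple of the Euclidean metric in square-root probabilities [13]. This suggests using the class probabilities as components.

**Proposition 4.1.** *For $\lambda=0$, the functions*

$$U_1=-\log p_1-1+p_1,\qquad U_j=p_j\quad(2\le j\le d)$$

*form a splitting of (5) on $\mathbb R^d$ with $C=0$, and $2B_d\succeq H$ everywhere.*

*Proof.* The functions are positive and sum to $-\log p_1=F$. Their gradients are $\nabla U_1=(1-p_1)(p-e_1)$ and $\nabla U_j=-p_j(p-e_j)$. The inequality $-\log p_1\le(1-p_1)/p_1$ gives $(1-p_1)^2/U_1\ge p_1$. Substitute in (2) and compare with (7). ∎

**Remark 4.1.** The inequality is preserved by affine parametrizations of the logits and by summation over samples. With $\alpha=1$ it gives $L_{\rm eff}\le0$, so every step size satisfies (4). An added weight decay $\varrho$ gives $L_{\rm eff}\le\varrho$.

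### 4.2. Three components for the direct update

Let $F$ now be any $C^2$ objective, with $F+C>0$ on a compact set $\Omega$. Fix $\eta>0$ and $0<\alpha\le1$, and put

$$A=\eta^{-1}I+B_1,\qquad \Gamma(u)=-g^{\mathsf T}u-u^{\mathsf T}Au.$$

The increment of every splitting satisfies $\Gamma(v)=\alpha\,v^{\mathsf T}Sv\ge0$. Up to uniform approximation, this is the only constraint.

**Theorem 4.2.** *Let $u:\Omega\to\mathbb R^d$ be continuous with $\Gamma(u)\ge0$. For every $\varepsilon>0$ there is a splitting with three components and total shift $C$ such that $\sup_\Omega\|v-u\|\le\varepsilon$. The components are as smooth as $F$. The statement is false for two components.*

The proof, in Appendix A.5, uses the corrugations of Nash and Kuiper [10, 11], in the form given in [12].

**Remark 4.2.** The theorem applies to the increment field of any splitting, whatever its number of components. It also applies to $v_{\rm DN}$ whenever $H\succeq B_1$, which holds for large $C$ if $H\succ0$ on $\Omega$.

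### 4.3. Exact increments on quadratics

The approximation in Theorem 4.2 cannot be replaced by equality.

**Theorem 4.3.** *Let $F=\tfrac12\theta^{\mathsf T}H\theta$, where $H\succ0$ has $k$ distinct eigenvalues. If a splitting satisfies $v=v_{\rm DN}$ on a nonempty open set, for some $\eta>0$ and $\alpha\in[0,1]$, then $m\ge k$. On a dense open set, $m=k$ is attained with $C=0$ and $\alpha=1$.*

*Proof.* Write $H=\sum_lh_l\Pi_l$ with spectral projectors $\Pi_l$, and set $F_l=\tfrac12h_l\|\Pi_l\theta\|^2$. Then $v_{\rm DN}=-\sum_l\mu_l\Pi_l\theta$, where the numbers $\mu_l=h_l/(\eta^{-1}+h_l)$ are distinct. Where all $\Pi_l\theta\ne0$, the splitting $U_l=F_l$ satisfies $B_k\Pi_l\theta=H\Pi_l\theta$. This proves attainment.

For the lower bound, let $\Psi$ have the entries $\sqrt{2(1-\alpha)(F+C)}$ and $\sqrt{2\alpha U_i}$, and put $J=D\Psi$. Then $\tfrac12\|\Psi\|^2=F+C$ and $J^{\mathsf T}J=B_\alpha$, so $\operatorname{rank}J\le m$. Shrink the open set so that $J$ has constant rank and all $\Pi_l\theta\neq0$.

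Put $y=Jv$. Equality of the increments gives $J^{\mathsf T}y=Hv$, whose Jacobian is symmetric. That Jacobian equals $\sum_iy_i\nabla^2\Psi_i+J^{\mathsf T}Dy$, so $J^{\mathsf T}Dy$ is symmetric.

Regard vector fields as derivations, and let $X$ be a local $C^1$ field in $\ker J$. Then

$$J[X,v]=X(v\Psi)-v(X\Psi)=(Dy)X,\qquad J^{\mathsf T}(Dy)X=(Dy)^{\mathsf T}JX=0.$$

Thus $[X,v]\in\ker J$. If the differential of a smooth function $f$ vanishes on $\ker J$, the same holds for $vf$, because $X(vf)=[X,v]f+v(Xf)$.

The function $F$ has this property. Hence so does $v^nF=\sum_l(-2\mu_l)^nF_l$ for every $n$. Inverting a Vandermonde matrix gives the property for each $F_l$. The $k$ independent vectors $\Pi_l\theta$ are therefore orthogonal to $\ker J$, and $m\ge k$. ∎

**Remark 4.3.** The quadratic test in [1] has $k=2$. For a simple spectrum, exact recovery of the increment on an open set forces the correction to have full rank.

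## 5. Conclusions

The recovery of curvature by a few convex components, seen in [1] for least squares, does not extend to general convex losses. For the cross-entropy, reproducing damped Newton increments takes $e^{\Theta(d)}$ convex components. Three nonconvex components suffice for the same task, and $d$ explicit ones remove the local step-size restriction.

The lower bound concerns a fixed step size and the worst state in a box; it is not a bound on iteration counts. The constants have not been optimized. The three-component splitting is built from the target field and oscillates rapidly, so it describes what the method can represent and does not give a cheaper Newton method. The best constant in the exponent remains open, as do analogues of Proposition 4.1 for other losses.

## Appendix A. Proofs

### A.1. Estimates along an edge

Assume (5) and (6). For distinct classes $j,k$, put $z_{jk}=T(e_j+e_k)$ and $a_{jk}=e_j-e_k$, and let $P_{jk}$ be the orthogonal projector onto $a_{jk}^\perp$. We omit the subscripts when the pair is fixed. The *edge* $\{z+sa:|s|\le T\}$ joins $2Te_k$ to $2Te_j$.

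Let $\xi\in\{\pm1\}^d$ have independent uniform signs, except that $\xi_k=\xi_j$. For a convex $C^2$ function $U$ on $\Omega_T$, define

$$c_{jk}(U)=\frac12\int_{-T}^Ta^{\mathsf T}\nabla^2U(z+sa)\,a\,ds,\qquad r_{jk}(U)=\int_{-T}^T\operatorname{tr}\bigl(P\nabla^2U(z+sa)\bigr)\,ds,$$

$$w_{jk}(U)=\frac1T\,\mathbb E\bigl[U(z+\tfrac T4\xi)-U(z)\bigr],\qquad b_{jk}(U)=c_{jk}(U)+w_{jk}(U).$$

These functionals are linear, nonnegative on convex functions, and zero on affine functions. Their values on the components therefore sum to their values on $F$. We claim that

$$c(F)\le2,\qquad r(F)\le4/d,\qquad w(F)\le1/d. \tag{A.1}$$

The first bound follows from $c(F)\le1+2\lambda T$.

For the second, $H_0$ is the covariance of $e_X$ when the class $X$ has law $p$. On the edge, $X\notin\{j,k\}$ has probability at most $de^{-T}/2$. Thus

$$\operatorname{tr}(PH_0)\le\mathbb E\|P(e_X-e_j)\|^2\le de^{-T},$$

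and $r(F)\le2Tde^{-T}+2Td\lambda\le4/d$.

For the third, the log-sum-exp term is at least $T+\log2$ at $z$. At $z+\frac T4\xi$ it is at most $T+\frac T4\xi_j+\log2+\frac d2e^{-T/2}$. Hence $w(F)\le1/(2dT)+\lambda dT/32\le1/d$.

**Lemma A.1.** *Let $U$ be positive, convex, and $C^2$ on $\Omega_T$, and evaluate $c,r,w,b$ at $U$. Then*

$$\|P(\nabla U(\theta)-\nabla U(\theta'))\|\le\sqrt{2cr}\quad\text{for }\theta,\theta'\text{ on the edge}, \tag{A.2}$$

$$\|\nabla U(2Te_j)-\nabla U(2Te_k)-c\,a\|\le\sqrt{2cr}, \tag{A.3}$$

$$\|P\nabla U(z)\|\le16\bigl(U(z)/T+w\bigr),\qquad \|\nabla U(z)\|\le17\,U(z)/T+16b, \tag{A.4}$$

$$\|\nabla U(\theta)-\nabla U(z)\|\le32b\quad\text{for }\|\theta-z\|\le3. \tag{A.5}$$

*Proof.* Every $Y\succeq0$ satisfies $\|PYa\|^2\le\operatorname{tr}(PY)\,a^{\mathsf T}Ya$. Apply this to $Y=\nabla^2U$, integrate along the edge, and use the Cauchy–Schwarz inequality to get (A.2). The gradient difference between the endpoints has projection exactly $ca$ onto the line spanned by $a$. This gives (A.3).

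Khintchine's inequality states that $\mathbb E|\sum_l\epsilon_lx_l|\ge\|x\|/\sqrt2$ for independent uniform signs [14]. Since $\xi$ is symmetric, it implies

$$\mathbb E(\gamma^{\mathsf T}\xi)_+\ge\|P\gamma\|/4\qquad(\gamma\in\mathbb R^d). \tag{A.6}$$

Let $D(x)=U(z+x)-U(z)-\nabla U(z)^{\mathsf T}x\ge0$. Then $\mathbb ED(\frac T4\xi)=Tw$ and $D(\pm Ta)\le2cT$. Positivity of $U(z-x)$ gives

$$(\nabla U(z)^{\mathsf T}x)_+\le U(z)+D(-x).$$

Taking $x=\frac T4\xi$ and using (A.6) proves the first part of (A.4). Taking $x=\pm Ta$ gives $|a^{\mathsf T}\nabla U(z)|\le U(z)/T+2c$, and the second part follows.

Finally, let $\|y\|\le3$ and $\gamma=\nabla D(y)$. Convexity and $D(y)\ge0$ give $(\gamma^{\mathsf T}x)_+\le D(x)+3\|\gamma\|$. The same choices of $x$ yield

$$\|P\gamma\|\le16w+48\|\gamma\|/T,\qquad |a^{\mathsf T}\gamma|\le2c+3\|\gamma\|/T.$$

Thus $\|\gamma\|\le16b+51\|\gamma\|/T$, which proves (A.5) for $T\ge102$. ∎

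### A.2. Selection of an edge

Fix $\delta=1/100$. Call a component $U$ *low* on the pair $\{j,k\}$ if

$$U(z_{jk})<\delta\,T\,b_{jk}(U),$$

and *high* otherwise. Let $\mathcal P$ consist of the disjoint pairs $\{3,4\},\{5,6\},\dots$. It has $\lfloor d/2\rfloor-1\ge d/5$ members.

**Lemma A.2.** *For every convex splitting there is $\{j,k\}\in\mathcal P$ such that*

$$\sum_{U_i\text{ low on }\{j,k\}}b_{jk}(U_i)\le K/d.$$

*Proof.* Fix $\{j,k\}\in\mathcal P$. The triangles $\{1,2,j\}$ and $\{1,j,k\}$ have five edges in total. Let $\rho(U)$ be $w_{jk}(U)$ plus the sum of $r(U)$ over these five edges. Call $U$ *regular* on $\{j,k\}$ if $\rho(U)\le\delta^2c_{jk}(U)$.

A component that is not regular has $b_{jk}\le(1+\delta^{-2})\rho$. Since $\rho(F)\le21/d$ by (A.1), such components contribute at most $K/d$ for every pair.

Now let $U$ be regular and low on $\{j,k\}$. Then $c_{jk}>0$. Let $\bar c$ be the largest of the five values $c(U)$, and put $\gamma_l=\nabla U(2Te_l)$. On each of the five edges, the right-hand sides of (A.2) and (A.3) are at most $2\delta\bar c$.

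The gradient differences around a triangle sum to zero. Reading the coordinates of this sum and using (A.3), we find that two values of $c$ in the same triangle differ by at most $6\delta\bar c$. The triangles share an edge, so all five values are at least $(1-12\delta)\bar c=0.88\,\bar c$. In particular,

$$b_{jk}(U)\le(1+\delta^2)\bar c\le2c_{12}(U). \tag{A.7}$$

Since $U$ is low, (A.4) gives $\|P_{jk}\nabla U(z_{jk})\|\le17\delta\bar c$. Use (A.2) to pass from $z_{jk}$ to $2Te_j$, and then (A.3) on the edge $\{1,j\}$. This gives

$$\bigl\|P_{jk}\bigl(\gamma_1+c_{1j}(e_j-e_1)\bigr)\bigr\|\le21\delta\bar c.$$

For every $\{j',k'\}\in\mathcal P$, the vector $e_{j'}+e_{k'}$ lies in $a_{jk}^\perp$ and has norm $\sqrt2$. Testing against these vectors gives

$$\gamma_1^{\mathsf T}(e_j+e_k)\le-0.58\,\bar c,\qquad \gamma_1^{\mathsf T}(e_{j'}+e_{k'})\ge-0.3\,\bar c\quad\text{for }\{j',k'\}\ne\{j,k\}.$$

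Thus $\{j,k\}$ is the unique minimizer of $\gamma_1^{\mathsf T}(e_{j'}+e_{k'})$ over $\mathcal P$. The vector $\gamma_1$ does not depend on the pair, so each component is regular and low on at most one pair.

By (A.7), the total contribution of regular low components over all pairs is at most $2c_{12}(F)\le4$. Some pair therefore receives at most $20/d$. ∎

### A.3. Proof of Theorem 3.1

The following elementary estimate is analogous to the logarithmic loss in summing weak-$L^1$ functions [15].

**Lemma A.3.** *Take at most $m$ positive convex $C^1$ functions $h_i$ on $[0,1]$ with $|h_i'|\le\ell_i$, and put $W=\sum_i\ell_i$. Then*

$$\int_0^1\Bigl(\sum_i\frac{(h_i')^2}{h_i}\Bigr)^{1/2}ds\le\sqrt{2W\log(1+m)}+4\sqrt W.$$

*Proof.* Each $h_i$ has at most two intervals of monotonicity and oscillates by at most $\ell_i$. Therefore

$$\int_{\{h_i\ge\ell_i/m\}}\frac{(h_i')^2}{h_i}\le2\ell_i\log(1+m),\qquad \int_{\{h_i<\ell_i/m\}}\frac{|h_i'|}{\sqrt{h_i}}\le4\sqrt{\ell_i/m}.$$

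At each point, split the sum according to these two sets. Apply the Cauchy–Schwarz inequality in $s$ to the first part. Bound the Euclidean norm of the second part by its $\ell^1$ norm, and use $\sum_i\sqrt{\ell_i/m}\le\sqrt W$. ∎

Take the pair from Lemma A.2, and write $b_i=b_{jk}(U_i)$. Let $B^{\rm lo}$ and $B^{\rm hi}$ be the parts of (2) coming from the low and high components.

For a low component, (A.4) and (A.5) give $\|\nabla U_i\|\le49b_i$ on $\mathcal B$. These bounds sum to at most $K/d$. Lemma A.3, applied to $h_i(s)=U_i(\theta+sx)$, proves (ii).

For a high component, $b_i\le100\,U_i(z)/T$. The same two estimates give, on $\mathcal B$,

$$\|\nabla U_i\|\le K\frac{U_i(z)}T,\qquad \Bigl|\frac{U_i(\theta)}{U_i(z)}-1\Bigr|\le\frac KT\le\frac12, \tag{A.8}$$

where the last inequality holds when $T_0$ is large. By (A.5) and (A.1),

$$\sum_{\rm high}\frac{\|\nabla U_i(\theta)-\nabla U_i(z)\|^2}{U_i(z)}\le\frac KT\sum_ib_i\le\frac KT. \tag{A.9}$$

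The quantity $\|x\|_{B^{\rm hi}}$ is the Euclidean norm of the vector with entries $x^{\mathsf T}\nabla U_i/\sqrt{2U_i}$, taken over the high components. Estimates (A.8) and (A.9) control the changes in its denominators and numerators. This proves the first part of (i).

Finally, $F(z)\le2T$, so (A.8) gives

$$\operatorname{tr}B^{\rm hi}\le K\frac{F(z)+C}{T^2}\le K\frac{T+|C|}{T^2}.\qquad∎$$

### A.4. Proof of Proposition 3.2

Define

$$\sigma(u)=\log(1+e^u),\qquad u_j(\theta)=\log\sum_{k\ne j}e^{\theta_k}-\theta_j,\qquad h=\sigma'\sigma''.$$

Each $u_j$ is convex, $\sigma(u_j)=-\log p_j$, and $\nabla u_j=(p-e_j)/(1-p_j)$. Hence $\|\nabla u_j\|^2\le2$, and (7) becomes

$$H_0=\sum_jh(u_j)\nabla u_j\nabla u_j^{\mathsf T}. \tag{A.10}$$

Also $0<h(u)\le\sigma''(u)\le e^{-|u|}$ and $|h'|\le1$.

Let $\delta=e^{-2d/\varepsilon}$ and $N=\lceil\delta^{-2}\rceil$. Choose a smooth $\chi\ge0$, supported in $[-1,1]$, whose integer translates sum to one. For $|l|\le N$, set

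$$h_l(t)=h(t)\chi(t/\delta-l),\qquad \nu_l=\int h_l\in(0,\delta],\qquad \phi_l(u)=\delta\nu_l+\int(u-t)_+h_l(t)\,dt.$$

The functions $\phi_l$ are smooth, positive, convex, and nondecreasing. We claim that, uniformly in $u$,

$$\sum_l\frac{\phi_l'(u)^2}{\phi_l(u)}=\int_{-\infty}^u\frac{h(t)}{\delta+u-t}\,dt+O(1)=h(u)\log\frac1\delta+O(1). \tag{A.11}$$

Compare the $l$th term with $\int_{-\infty}^uh_l(t)(\delta+u-t)^{-1}dt$. There are three cases.

- If $u\le(l-1)\delta$, both quantities vanish.
- If $|u-l\delta|<\delta$, both are at most $\nu_l/\delta\le1$. There are at most two such indices.
- If $u\ge(l+1)\delta$, the term equals $\nu_l/(\delta+u-t_l)$, where $t_l$ is the mean of the density $h_l/\nu_l$. On the support of $h_l$ we have $|t-t_l|\le2\delta$, so

$$\Bigl|\frac1{\delta+u-t_l}-\frac1{\delta+u-t}\Bigr|\le\frac{6\delta}{(\delta+u-t)^2}.$$

The errors in the third case sum to at most 6. The indices $|l|>N$ account for at most $2\delta^{-1}e^{-1/\delta}\le1$ of the integral. This proves the first equality in (A.11). For the second, use $|h'|\le1$ on $[u-1,u]$ and $\int h\le1$ on the remaining range.

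Put $\Phi=\sum_l\phi_l$, and take the components

$$U_{j,l}=\frac\varepsilon d\,\phi_l(u_j),\qquad U_0=F+T-\frac\varepsilon d\sum_j\Phi(u_j).$$

Their number is $1+d(2N+1)\le e^{5d/\varepsilon}$. The $U_{j,l}$ are positive and convex. By (A.10) and (A.11), their contribution to $B_m$ is

$$\frac\varepsilon{2d}\sum_j\Bigl(\frac{2d}\varepsilon h(u_j)+O(1)\Bigr)\nabla u_j\nabla u_j^{\mathsf T}=H_0+O(\varepsilon).$$

It remains to check $U_0$. Since $\Phi''\le\sigma''$ and both first derivatives vanish at $-\infty$, the function $\sigma-\varepsilon\Phi$ is convex and nondecreasing. Up to an affine function,

$$U_0=\frac1d\sum_j(\sigma-\varepsilon\Phi)(u_j)+\frac\lambda2\|\theta\|^2,$$

so $U_0$ is convex.

On $\Omega_T$ we have $F\ge0$ and $\Phi(u_j)\le\sigma(u_j)+\delta\le5T$. Thus $U_0\ge T/2$. Since $\|\nabla U_0\|\le3$, this component contributes $O(1/T)$ to $B_m$. Finally, $\|H-H_0\|=\lambda\le1/T$. ∎

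### A.5. Proof of Theorem 4.2

**Lemma A.4.** *Let $\tau:\Omega\to\mathbb R^d$ be continuous on a compact set, and let $0<\delta<1$. There are a smooth $\phi:\mathbb R^d\to\mathbb C$ and a continuous $\zeta:\Omega\to\mathbb C$ such that, on $\Omega$,*

$$|\zeta|=1,\qquad|\phi|\le\delta,\qquad\|\nabla\phi-\zeta\tau\|\le\bigl(2^{d+1}+1+\sup\|\tau\|\bigr)\delta.$$

*Proof.* A fine grid gives a partition of unity $\chi_1,\dots,\chi_N$ on $\Omega$ with at most $2^d$ nonzero terms at each point. Choose it, together with constant vectors $\tau_n$, so that $\|\tau-\tau_n\|\le\delta$ where $\chi_n>0$. Put

$$r_n=\delta+(1-\delta)\sum_{l\le n}\chi_l,\qquad\text{so that } r_0=\delta,\quad r_N=1.$$

The Bessel function $J_0(\rho)=\frac1{2\pi}\int_0^{2\pi}e^{i\rho\sin t}dt$ decreases strictly from 1 to 0 between the origin and its first zero. On that branch, $\rho_n=J_0^{-1}(r_{n-1}/r_n)$ is continuous.

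Start from $\zeta_0=\delta$. Given a continuous $\zeta_{n-1}$ of modulus $r_{n-1}$, define

$$\gamma_n(\theta,t)=\zeta_{n-1}\Bigl(\frac{r_n}{r_{n-1}}e^{i\rho_n\sin t}-1\Bigr).$$

This function is continuous and periodic in $t$, with mean zero. It has modulus at most 2 and vanishes where $\chi_n=0$.

Approximate $\gamma_n$ within $\delta/(2N(1+\|\tau_n\|))$ by a smooth periodic function with mean zero in $t$. Let $G_n$ be a smooth periodic primitive of the approximation in $t$. For a sufficiently large frequency $\nu_n$, the function $\phi_n(\theta)=\nu_n^{-1}G_n(\theta,\nu_n\tau_n^{\mathsf T}\theta)$ satisfies

$$|\phi_n|\le\delta/N,\qquad\|\nabla\phi_n-\gamma_n(\theta,\nu_n\tau_n^{\mathsf T}\theta)\,\tau_n\|\le\delta/N.$$

Set $\zeta_n=\zeta_{n-1}+\gamma_n(\theta,\nu_n\tau_n^{\mathsf T}\theta)$, which has modulus $r_n$.

Take $\phi=\sum_n\phi_n$ and $\zeta=\zeta_N$. Then $\nabla\phi$ is within $\delta$ of $\sum_n(\zeta_n-\zeta_{n-1})\tau_n$. Replacing each $\tau_n$ by $\tau$ changes this sum by at most $2^{d+1}\delta$. The resulting sum telescopes to $(\zeta-\delta)\tau$. ∎

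To prove the theorem, we first find a continuous rank-one correction. For small $s>0$, put

$$\tilde u=(1-s)u-\tfrac s2A^{-1}g,\qquad w=-g-A\tilde u.$$

Choose $s$ so that $\sup_\Omega\|\tilde u-u\|\le\varepsilon/2$. Concavity of $\Gamma$ gives

$$w^{\mathsf T}\tilde u=\Gamma(\tilde u)\ge\tfrac s4g^{\mathsf T}A^{-1}g,$$

which is positive where $g\ne0$. Let $y$ be $w/\sqrt{\Gamma(\tilde u)}$ multiplied by a continuous cutoff that equals one where $\eta\|g\|\ge\varepsilon/4$ and zero where $\eta\|g\|\le\varepsilon/8$.

Where $\eta\|g\|\ge\varepsilon/4$, we have $(A+yy^{\mathsf T})\tilde u=-g$. Elsewhere, both $u$ and $(A+yy^{\mathsf T})^{-1}g$ have norm at most $\eta\|g\|\le\varepsilon/4$; for $u$ this follows from $\Gamma(u)\ge0$. Hence

$$\sup_\Omega\|u+(A+yy^{\mathsf T})^{-1}g\|\le\varepsilon/2. \tag{A.12}$$

Next we approximate this correction with three components. Put $R=\sqrt{2(F+C)}$, and apply Lemma A.4 to $\tau=y/(R\sqrt\alpha)$. Let $n=(n_1,n_2,n_3)$ be a smooth parametrization of the unit sphere near $0\in\mathbb C$, with $n(0)=(1,1,1)/\sqrt3$ and an isometric differential at $0$. For small $\delta$, the functions

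$$U_i=(F+C)\,n_i(\phi)^2,\qquad i=1,2,3,$$

form a splitting with $\sqrt{2U_i}=R\,n_i(\phi)$. Since $\|n\|=1$, the cross terms in (2) cancel, and

$$S=R^2\,D(n\circ\phi)^{\mathsf T}D(n\circ\phi).$$

As $\delta\to0$, Lemma A.4 gives $\alpha S\to yy^{\mathsf T}$ uniformly. Together with (A.12), this proves the approximation.

Finally, take $F=\tfrac12\|\theta\|^2$ and $C=1$ on the closed unit disk in $\mathbb R^2$. Let $\theta^\perp$ be the rotation of $\theta$ by a right angle. The field $u=-s(\theta+\theta^\perp)$ satisfies $\Gamma(u)\ge0$ for small $s>0$. For any two-component splitting, both component gradients are radial at a maximum of $U_1$ on the unit circle. The increment lies in their span, so $\|v-u\|\ge s$ at that point. ∎

## References

[1] J. Zhang, S. Zhang, G. Lin, A pullback-corrected scalar auxiliary variable optimizer with momentum and adaptive mobility, arXiv:2609.13569 (2026).

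[2] S. Zhang, J. Shen, SAV schemes with decomposition-induced pullback corrections for gradient flows, arXiv:2606.18551 (2026).

[3] J. Shen, J. Xu, J. Yang, The scalar auxiliary variable (SAV) approach for gradient flows, J. Comput. Phys. 353 (2018) 407–416.

[4] A. Orvieto, L. Xiao, An adaptive stochastic gradient method with non-negative Gauss–Newton stepsizes, arXiv:2407.04358 (2024).

[5] F. Kunstner, L. Balles, P. Hennig, Limitations of the empirical Fisher approximation for natural gradient descent, arXiv:1905.12558 (2019).

[6] M. Korbit, M. Zanon, Fast Gauss–Newton for multiclass cross-entropy, arXiv:2605.06081 (2026).

[7] R. Sagawa, D. Furihata, Y. Miyatake, Accelerating SAV-based optimization via randomized low-rank Hessian approximation, arXiv:2606.10562 (2026).

[8] G. C. Shephard, Decomposable convex polyhedra, Mathematika 10 (1963) 89–95.

[9] S. Johansen, The extremal convex functions, Math. Scand. 34 (1974) 61–68.

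[10] J. Nash, $C^1$ isometric imbeddings, Ann. of Math. 60 (1954) 383–396.

[11] N. H. Kuiper, On $C^1$-isometric imbeddings I, Indag. Math. 17 (1955) 545–556.

[12] S. Conti, C. De Lellis, L. Székelyhidi Jr., $h$-principle and rigidity for $C^{1,\alpha}$ isometric embeddings, in: Nonlinear Partial Differential Equations, Abel Symposia 7, Springer, 2012, pp. 83–116.

[13] S. Amari, H. Nagaoka, Methods of Information Geometry, American Mathematical Society, 2000.

[14] S. J. Szarek, On the best constants in the Khinchin inequality, Studia Math. 58 (1976) 197–208.

[15] E. M. Stein, N. J. Weiss, On the convergence of Poisson integrals, Trans. Amer. Math. Soc. 140 (1969) 35–54.
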